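# Oracle Efficient Estimation in Large Stationary Vector Autoregressions with Nearly Linear Sparsity and Four Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove the oracle property for a modified adaptive Lasso in stationary vector autoregressions where the dimension $N$ and the number $s$ of non-zero parameters per equation grow with the sample size $T$. Uniformly in $T$, we assume i.i.d. errors with bounded fourth moments in every direction, a regressor covariance matrix bounded away from singularity, and geometrically decaying impulse responses. For a fixed lag length and suitable tuning, two further conditions suffice. The smallest non-zero parameter must be of larger order than $\sqrt{\log(NT)/T}$, and either $N\log T=o(T)$ or $(s+\log NT)\log NT\le T^{1-\delta}$ for some $\delta>0$. The sparsity pattern of the whole system is then recovered, and linear combinations of the non-zero parameters have the centred Gaussian oracle limit. A group version holds when $N\log T=o(T)$.

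The estimator averages adaptive Lasso fits over interlaced subsamples. Some modification is needed: in a Gaussian example with $s$ of larger order than $\sqrt T$, no choice of weights gives the ordinary adaptive Lasso both the oracle rate and the oracle limit.

*Key words:* Vector autoregression, adaptive Lasso, group Lasso, oracle property, heavy tails, many regressors.

*JEL classifications:* C13, C32, C55.

## 1. Introduction

A vector autoregression (VAR) for a large panel of economic series can have more parameters than there are observations. Penalized estimators address this by setting most parameters to zero. The usual standard for such an estimator is the *oracle property* of Fan and Li (2001): it should find the zeros, and its remaining entries should have the Gaussian limit associated with the correct submodel. We study this property in the model

$$y_t=\sum_{l=1}^pB_ly_{t-l}+e_t,\tag{1}$$

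where $y_t$ is $N\times1$ and no equation has more than $s$ non-zero parameters.

Callot and Kock (2014) established the oracle property of the adaptive Lasso of Zou (2006), and of its group version, for a fixed model whose errors have four moments. Kock and Callot (2015) let the model grow, with Gaussian errors. For fixed $p$, $\log N=O(T^a)$ and $s=O(T^b)$, they prove consistency of the first-stage Lasso when $5a+2b<1$. They show that it retains the relevant variables when the non-zero parameters exceed $s/\sqrt T$ by logarithmic factors. Medeiros and Mendes (2016) give oracle results with non-Gaussian, heteroskedastic errors, and Zhu (2020) does so for nonconcave penalties. Basu and Michailidis (2015) bound the estimation error in Gaussian models with nearly linear sparsity. Wang and Tsay (2023) and Cubadda et al. (2026) give error bounds under moment conditions. Chen et al. (2026) study folded concave penalties with cointegrated regressors, which we do not consider.

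Two obstacles stand in the way of an oracle theorem with many relevant variables and few moments. First, least squares with $s$ predetermined regressors can have a bias of order $s/T$. Mikusheva and Sølvsten (2025) analyse this bias and correct it for feedback lasting finitely many periods. Once $s$ exceeds $\sqrt T$, imitating least squares on the true model is therefore no longer enough. Second, with only four moments, the largest of many sample moments can be far larger than Gaussian theory predicts.

We overcome both obstacles under the assumptions of Callot and Kock (2014), imposed uniformly in $T$. For fixed $p$, Theorem 1 gives the oracle property whenever $a+\max(a,b)<1$ and the non-zero parameters are of larger order than $\sqrt{\log(NT)/T}$. Theorem 2 is a group version for models with $o(T/\log T)$ regressors per equation. Theorem 3 shows that the ordinary adaptive Lasso cannot in general pass $s\asymp\sqrt T$. It also shows that our signal condition is optimal, up to an arbitrarily slowly diverging factor, when $N$ is at least a power of $T$.

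Several devices are borrowed. Zhang et al. (2005) average over interlaced subgrids to estimate volatility, and Ibragimov and Müller (2010) obtain standard errors from subsample estimates. Medians of block estimates go back to Nemirovsky and Yudin (1983), and our clipped averages are in the spirit of Catoni (2012). We use the iterative hard thresholding of Blumensath and Davies (2009), which Liu et al. (2019) combined with robust gradients, and a stochastic Neumann series as in Agarwal et al. (2017). For independent, light-tailed data, selection at the optimal signal strength is studied by Ndaoud and Tsybakov (2020) and, by hard thresholding, in Ndaoud (2020). Our additions are a martingale structure *across* the interlaced subsamples, and a screening step that removes all but a polynomially small fraction of the remaining omissions in each round.

Section 2 fixes notation. Section 3 treats the adaptive Lasso, and Section 4 the group version and the limits of the results. Section 5 concludes, and the appendix contains the proofs.

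## 2. Model and notation

We observe $y_{1-p},\dots,y_T$ from the stationary solution $y_t=\sum_{h\ge0}\Phi_he_{t-h}$ of (1). The dimensions, the parameters and the law of $e_t$ may all depend on $T$. With $Z_t=(y_{t-1}',\dots,y_{t-p}')'$, equation $i$ is

$$y_{t,i}=Z_t'\beta_i^*+e_{t,i}.\tag{2}$$

Stacking the vectors $\beta_i^*$ gives $\beta^*\in\mathbb R^{N^2p}$. The index $i$ always refers to an equation and $j$ to a single coordinate. Let $C=E(Z_tZ_t')$.

**2.1. Further notation.** Let $\mathcal A$ be the support of $\beta^*$ and $S_i$ that of $\beta_i^*$. Put

$$s=\max(1,\max_i|S_i|),\qquad \beta_{\min}=\min_{j\in\mathcal A}|\beta_j^*|,\qquad \ell=\lceil\log(NT)\rceil,$$

where a minimum over the empty set is one. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_\infty$ for the largest absolute entry, and $\|\xi\|_{L^q}=(E|\xi|^q)^{1/q}$. For an index set $J$, $x_J$ is a subvector and $M_J$ a principal submatrix. The projection $\Pi_J$ sets the entries outside $J$ to zero. Medians of vectors are coordinatewise. For $\mathcal J\subseteq\{1,\dots,N^2p\}$, the oracle covariance matrix is

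$$V_{\mathcal J}=[(I_N\otimes C)_{\mathcal J}]^{-1}[\Sigma\otimes C]_{\mathcal J}[(I_N\otimes C)_{\mathcal J}]^{-1},$$

where $\Sigma$ is the covariance matrix of $e_t$.

## 3. The interlaced adaptive Lasso

Each equation starts with a set $J_i$ of candidate regressors. When $Np$ is small enough, all regressors are candidates. Otherwise $J_i$ comes from the screening step in Section 3.1, which uses the first $o(T)$ observations.

Choose an even integer $g$. If screening is used, discard its observations and the next $g$. Drop fewer than $g$ further observations so that the rest can be labelled $t=1,\dots,gn$. Split these into the *phases*

$$I_r=\{r,r+g,\dots,r+(n-1)g\},\qquad r=1,\dots,g.$$

In each phase, regress $y_{t,i}$ on its candidates by least squares, setting the other coefficients to zero. The initial estimator $\hat\beta_I$ is the median of these $g$ fits. Next, let $\hat\beta^r$ minimize

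$$\sum_{i=1}^N\sum_{t\in I_r}(y_{t,i}-Z_t'\beta_i)^2+\lambda_T\sum_{j=1}^{N^2p}\hat w_j|\beta_j|,\qquad \hat w_j=|\hat\beta_{I,j}|^{-\gamma}.\tag{3}$$

An infinite weight forces a zero. The *interlaced adaptive Lasso* is $\hat\beta=g^{-1}\sum_r\hat\beta^r$. The selected set $\hat{\mathcal A}$ consists of the coefficients that are non-zero in at least one $\hat\beta^r$.

Observations within a phase are far apart, so an error has almost no effect on the later regressors of its own phase. This removes the bias. Averaging over the phases restores the precision of the full sample.

**Assumptions.** There are constants $K<\infty$ and $\rho\in(0,1)$, independent of $T$, such that:

1. The $e_t$ are i.i.d. with mean zero, and $E(u'e_t)^4\le K$ for all unit vectors $u$.
2. The smallest eigenvalue of $C$ is at least $1/K$.
3. $\|\Phi_h\|\le K\rho^h$ for all $h\ge0$.
4. $p+\ell=o(g)$ and $g\ell=o(T)$. Moreover $\gamma\ge\ell$ and $\lambda_T=\tau^\gamma$ for a threshold $\tau=\tau_T>0$.

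For a fixed model, Assumptions 1–3 are equivalent to the first three assumptions of Callot and Kock (2014). They require neither symmetric errors nor independence across equations. No sparsity is imposed on $\Sigma$ or $C^{-1}$. Assumption 4 concerns the tuning: it makes the penalty heavy when the initial estimate is well below $\tau$ and light when it is well above.

**Theorem 1.** *Let Assumptions 1–4 hold, with $\sqrt{g/T}=o(\tau)$ and $\tau=o(\beta_{\min})$. Suppose that either*

*(a) $Npg=o(T)$ and all regressors are candidates, or*

*(b) $g(g+p^2s)\le T^{1-\delta}$ for a fixed $\delta\in(0,1)$, and the candidates are chosen as in Section 3.1.*

*Then:*

1. *Rate: $\|\sqrt T(\hat\beta-\beta^*)\|=O_p(\sqrt{|\mathcal A|})$.*
2. *Oracle (i): $P(\hat\beta_{\mathcal A^c}=0\text{ and }\hat{\mathcal A}=\mathcal A)\to1$.*
3. *Oracle (ii): for every non-random sequence of unit vectors $a\in\mathbb R^{|\mathcal A|}$ with $a'V_{\mathcal A}a\to\sigma^2$,*
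$$\sqrt T\,a'(\hat\beta_{\mathcal A}-\beta^*_{\mathcal A})\to_dN(0,\sigma^2).$$
4. *Standard errors: for the same $a$, $\ \frac ng\sum_{r=1}^g[a'(\hat\beta^r_{\mathcal A}-\hat\beta_{\mathcal A})]^2\to_p\sigma^2$.*

The vector $a$ may involve every equation. Since $a'V_{\mathcal A}a$ is bounded, its convergence can always be arranged along subsequences. For a fixed model, parts 1–3 give the three conclusions of Theorem 1 in Callot and Kock (2014). Part 4 yields confidence intervals when $\sigma>0$, with no need to estimate $\Sigma$ or $C^{-1}$.

To read the growth conditions, fix $p$ and let $g/\ell$ diverge slowly. Admissible tuning then exists whenever

$$\frac{T\beta_{\min}^2}{\log(NT)}\to\infty\tag{4}$$

and either $N\log T=o(T)$ or $\ell(s+\ell)\le T^{1-\delta}$ for some $\delta>0$. In the second case, apply (b) with $\delta/2$. Case (a) needs no sparsity assumption. Case (b) allows, for example, $s=T^{0.9}$ together with $N=\exp(T^{0.09})$.

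**3.1. Screening.** Fix a constant step size $\eta>0$ with $\eta\|C\|\le1$ for all $T$. Assumptions 1 and 3 bound $\|C\|$, so such a constant exists. Set

$$L=\lceil T^{\delta/12}\rceil,\qquad n_0=L\lfloor T/(gL^4)\rfloor,\qquad \tau_0=L\sqrt{p/n_0}.$$

Cut the beginning of the sample into consecutive *blocks*. A block has one long stretch of $n_0$ observations followed by $L$ short stretches of $n_0/L$ observations. Before every stretch, $gL$ observations are skipped. Each equation $i$ is treated separately. It passes through the blocks in chronological order and uses each at most once.

A block takes as input a set $J$, a number $\alpha\in\{0,1\}$ and a vector $v\in\mathbb R^{Np}$. With $\hat C_{(h)}$ the average of $Z_tZ_t'$ over its $h$th short stretch, it computes

$$x_0=\frac1{n_0}\sum_{t\in\text{long stretch}}Z_t(\alpha y_{t,i}-Z_t'v),\qquad x_h=x_{h-1}-\eta\hat C_{(h)}\Pi_Jx_{h-1}\quad(h=1,\dots,L),\tag{5}$$

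and returns $(I-\Pi_J)x_L$. This estimates the covariance between $Z_t$ and $\alpha y_{t,i}-Z_t'v$ after the regressors in $J$ have been partialled out.

Let $\operatorname{Med}(J,\alpha,v)$ be the median of the outputs of $\ell L$ new blocks. Let $H_\tau$ set to zero all entries of absolute value at most $\tau$. The procedure has two steps.

1. *Pilot.* Starting from $v_0=0$, compute
$$v_h=H_{\tau_0}\big(v_{h-1}+\eta\operatorname{Med}(\emptyset,1,v_{h-1})\big),\qquad h=1,\dots,L.$$
Put $b=v_L$ and let $J$ be its support.

2. *Rounds.* Repeat the following $\lceil12/\delta\rceil$ times.
   - Compute $\mu=\operatorname{Med}(J,1,b)$.
   - Give the input $(J,1,b)$ to $\ell L^3$ new blocks. Clip coordinate $j$ of each output to the interval $\mu_j\pm2L/\sqrt{n_0}$, and let $\bar x$ be the average of the clipped outputs.
   - Starting from $v_0=0$, compute
$$v_h=H_\tau\big(v_{h-1}+\eta[\bar x+\operatorname{Med}(J,0,v_{h-1})]\big),\qquad h=1,\dots,L,$$
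and add the support of $v_L$ to $J$.

The final set $J$ is $J_i$. The procedure does not use the value of $s$.

**Proposition 1.** *Under the conditions of Theorem 1(b), screening uses $o(T)$ observations and $O(N^2pT)$ arithmetic operations. There is a constant $c$ such that, with probability tending to one, $S_i\subseteq J_i$ and $|J_i|\le cs$ for all $i$.*

Clipping protects against the heavy tails of the irrelevant regressors, but it also distorts the relevant ones, and these distortions add up. Partialling out first confines them to the relevant regressors not yet found. Each round divides the number of those by $L$, so a bounded number of rounds is enough.

## 4. The interlaced adaptive group Lasso

Partition the $N^2p$ parameters into groups $G$, which may cut across equations. Call $G$ active if $\beta^*_G\ne0$, and let $\mathcal G$ be the union of the active groups. Replace the penalty in (3) by

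$$\lambda_T\sum_G\|\hat\beta_{I,G}\|^{-\gamma}\|\beta_G\|,\tag{6}$$

and average the $g$ minimizers as before. Let $\hat{\mathcal G}$ be the union of the groups that are non-zero in at least one phase.

**Theorem 2.** *Let Assumptions 1–4 hold, let $Npg=o(T)$, and let all regressors be candidates. Suppose that*

$$\sqrt{g\max_G|G|/T}=o(\tau),\qquad \tau=o\Big(\min_{G\text{ active}}\|\beta^*_G\|\Big).$$

*Then the group estimator satisfies parts 1–4 of Theorem 1, with $\mathcal G$ and $\hat{\mathcal G}$ in place of $\mathcal A$ and $\hat{\mathcal A}$.*

Only the norm of each active group has to be large here. Its individual entries may be arbitrarily small.

**4.1. Some limitations.** The next result shows that the ordinary adaptive Lasso cannot deliver Theorem 1 and that a condition like (4) is needed.

**Theorem 3.**

*(i) Let $s/\sqrt T\to\infty$ and $s\log T/T\to0$. There are Gaussian VAR(1) models covered by Theorem 1(a), and unit vectors $a$, with the following property. Let $\check\beta$ minimize*

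$$\sum_{i=1}^N\sum_{t=1}^T(y_{t,i}-Z_t'\beta_i)^2+\sum_jw_j|\beta_j|$$

*for arbitrary, possibly data-dependent, weights $w_j\in[0,\infty]$. If $\check\beta$ has the rate in part 1 of Theorem 1, then $\sqrt T\,a'(\check\beta_{\mathcal A}-\beta^*_{\mathcal A})\to_p-\infty$.*

*(ii) Let $N\ge17$ and $\log N\le T$. Consider the Gaussian VAR(1) models that satisfy Assumptions 1–3 with $K=3$ and $\rho=1/2$ and have a single non-zero parameter, equal to $\sqrt{\log(N-1)/(4T)}$. Every estimator of $\mathcal A$ is wrong with probability at least $1/2$ in one of these models.*

Weights in $\{0,\infty\}$ are allowed in (i), so it also covers least squares after any form of model selection. Part (ii) is a standard application of Fano's inequality. It matches (4), up to an arbitrarily slowly diverging factor, when $N$ is at least a power of $T$.

Our results say nothing about non-zero parameters below the threshold, so the criticism of Leeb and Pötscher (2008) still applies. The assumptions exclude conditional heteroskedasticity, pervasive factors and unit roots. If $p$ grows faster than $\ell$, the signal condition becomes stronger than (4). Finally, the tuning is not data driven, and the screening step is an asymptotic construction that would need very long samples in practice.

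## 5. Conclusion

Under uniform stability and non-singularity, with i.i.d. errors that have bounded fourth moments in every direction, the oracle property extends far beyond fixed dimensions. For a fixed lag length and signals satisfying (4), the interlaced adaptive Lasso has it when $N\log T=o(T)$. After screening, it also has it when $\ell(s+\ell)\le T^{1-\delta}$. The ordinary adaptive Lasso can fail once $s$ is of larger order than $\sqrt T$. We do not know whether the factor $T^{-\delta}$ can be removed under four moments without strengthening (4).

## 6. Proofs (appendix)

Throughout, $T$ is large. The letters $c,c_0,c_1$ denote positive constants that depend only on $K,\rho,\eta,\delta$, and $c$ may change from line to line. A quantity is *negligible* if it is $O_p((NT)^{-A})$ for every fixed $A$.

Write $Z_t=\sum_{h\ge1}\Psi_he_{t-h}$, where $\Psi_h=(\Phi_{h-1}',\dots,\Phi_{h-p}')'$ and $\Phi_h=0$ for $h<0$. Let $Z_t^{(m)}$ be this sum restricted to $h\le m$. For a unit vector $u$ and $m\ge p$, Young's convolution inequality gives

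$$\sum_h\|\Psi_h'u\|^2\le c,\qquad \sum_{h>m}\|\Psi_h'u\|^2\le c\rho^{2(m-p)}.$$

Independent centred variables satisfy $E(\sum_h\xi_h)^4\le3(\sum_h\|\xi_h\|_{L^4}^2)^2$. Hence

$$\|u'Z_t\|_{L^4}+\|u'Z_t^{(m)}\|_{L^4}\le c,\qquad \|u'(Z_t-Z_t^{(m)})\|_{L^4}\le c\rho^{m-p}.\tag{7}$$

In particular $\|C\|\le c$. Also $\|\beta_i^*\|\le c$, because $\beta_i^{*\prime}C\beta_i^*\le Ey_{t,i}^2$. The covariance matrix $\Gamma$ of $Z_t^{(m)}$ satisfies $\Gamma\preceq C$ and $\|C-\Gamma\|\le c\rho^{2(m-p)}$. For $m\ge g/2$ its eigenvalues therefore lie in $[1/(2K),\|C\|]$. By Markov's inequality,

$$\sum_t(\|Z_t\|^2+\|y_t\|^2+\|e_t\|^2)=O_p(NpT),\qquad \sum_t\|Z_t-Z_t^{(m)}\|^2=O_p(NpT\rho^{2(m-p)}).\tag{8}$$

### 6.1. Least squares in the phases

In this subsection $m=g/2$ and $\tilde Z_t=Z_t^{(m)}$. Since $gn/T\to1$, we may take $T=gn$. Let $\hat C_r$ and $\tilde C_r$ be the averages of $Z_tZ_t'$ and $\tilde Z_t\tilde Z_t'$ over $I_r$. Within a phase, the pairs $(\tilde Z_t,e_t)$ are i.i.d.

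Let $\mathcal E_r$ be the $\sigma$-field generated by the $e_t$ with $t>-m$ and $t\equiv r\pmod g$. Define

$$\mathcal F_r=\begin{cases}\sigma(\mathcal E_{1-m},\dots,\mathcal E_{r-1}),&1\le r\le m,\\ \sigma(\mathcal E_1,\dots,\mathcal E_{r-1}),&m<r\le g.\end{cases}$$

The truncated regressors of phase $r$ depend only on $\mathcal E_{r-m},\dots,\mathcal E_{r-1}$, so *all* of them are $\mathcal F_r$-measurable. No index in the definition of $\mathcal F_r$ is congruent to $r$, so the errors of phase $r$ are independent of $\mathcal F_r$. Within each of the halves $r\le m$ and $r>m$, the $\mathcal F_r$ increase and contain the truncated regressors and errors of the earlier phases. A sum over phases of conditionally centred terms is thus a sum of two martingales.

Let $J_i\supseteq S_i$ be sets with $\max_i|J_i|\le\bar s$, where $\bar s=o(n)$ is non-random. Let $b^r$ be the stacked least squares estimator from phase $r$ that uses $J_i$ in equation $i$.

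**Lemma 1.** *Let the collection of sets $J_i$ be independent of $\{e_t\}_{t>-m}$. With probability tending to one, all eigenvalues of all $(\hat C_r)_{J_i}$ are bounded below by a positive constant, and $\|\operatorname{med}_rb^r-\beta^*\|_\infty\le c/\sqrt n$.*

*Proof.* When dealing with truncated quantities we may condition on the $J_i$.

The eigenvalue bound uses the small-ball method of Koltchinskii and Mendelson (2015). Let $\phi(x)=\min(|x|,1)$. By (7) and the Paley–Zygmund inequality, $E\phi(u'\tilde Z_t)\ge c_1$ for unit $u$. Consider

$$\sup_u\Big(E\phi(u'\tilde Z_t)-\frac1n\sum_{t\in I_r}\phi(u'\tilde Z_t)\Big)$$

over unit vectors supported on $J_i$. By symmetrization and contraction, its mean is at most $c\sqrt{\bar s/n}\to0$. By the bounded differences inequality, it exceeds $c_1/2$ with probability at most $e^{-nc_1^2/8}$. When it does not, Jensen's inequality gives $(\tilde C_r)_{J_i}\succeq c_0I$ with $c_0=c_1^2/4$.

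Let $\Omega_r\in\mathcal F_r$ be the event that $(\tilde C_r)_{J_i}\succeq c_0I$ for all $i$, and let $\Omega=\bigcap_r\Omega_r$. Since $\ell=o(n)$, we have $P(\Omega^c)\le Ng\,e^{-nc_1^2/8}\to0$. On $\Omega_r$, define $\tilde b_i^r$ to vanish outside $J_i$ and to satisfy

$$(\tilde b_i^r-\beta_i^*)_{J_i}=[(\tilde C_r)_{J_i}]^{-1}\frac1n\sum_{t\in I_r}\tilde Z_{t,J_i}e_{t,i}.\tag{9}$$

By (8), $\max_r\|\hat C_r-\tilde C_r\|$ is negligible, which proves the eigenvalue claim. The estimator $b^r$ satisfies (9) with untruncated regressors. So (8) and the identity $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$ show that $\max_r\|b^r-\tilde b^r\|$ is negligible.

Fix a coordinate $j$. On $\Omega_r$, the conditional second moment of $\tilde b^r_j-\beta_j^*$ given $\mathcal F_r$ is at most $c/n$. Call phase $r$ bad if $\Omega_r$ holds and this error exceeds $c'/\sqrt n$ in absolute value. For a large constant $c'$, the conditional probability of being bad is at most $(2e)^{-2}$.

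By successive conditioning and a union bound over subsets, a given half contains $m/2$ or more bad phases with probability at most $2^m(2e)^{-m}=e^{-m}$. If neither half does and $\Omega$ holds, the median is within $c'/\sqrt n$ of $\beta_j^*$. Finally, $2N^2p\,e^{-m}\to0$. ∎

**Lemma 2.** *Let the $J_i$ be non-random and let $\mathcal J$ be the corresponding subset of $\{1,\dots,N^2p\}$. Then the $b^r$ and their average satisfy parts 1, 3 and 4 of Theorem 1, with $\mathcal J$ in place of $\mathcal A$.*

*Proof.* It suffices to treat $\tilde b^r$ on $\Omega$. Split the unit vector $a$ into its equation blocks $a_i$. Define

$$u_i=\Gamma_{J_i}^{-1}a_i,\qquad d_{ir}=[(\tilde C_r)_{J_i}]^{-1}a_i-u_i=[(\tilde C_r)_{J_i}]^{-1}(\Gamma-\tilde C_r)_{J_i}u_i.$$

Then $\sum_i\|u_i\|^2\le c$. By (9), on $\Omega$,

$$n\,a'(\tilde b^r-\beta^*)_{\mathcal J}=\sum_{t\in I_r}D_t+R_r,$$

where

$$D_t=\sum_ie_{t,i}\tilde Z_{t,J_i}'u_i,\qquad R_r=1_{\Omega_r}\sum_{t\in I_r}\sum_ie_{t,i}\tilde Z_{t,J_i}'d_{ir}.$$

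We have $E(R_r\mid\mathcal F_r)=0$ and

$$E(R_r^2\mid\mathcal F_r)\le1_{\Omega_r}\|\Sigma\|\,n\sum_id_{ir}'(\tilde C_r)_{J_i}d_{ir}\le cn\sum_i\|(\Gamma-\tilde C_r)_{J_i}u_i\|^2.$$

By (7), each entry of $(\Gamma-\tilde C_r)_{J_i}u_i$ is an average of $n$ centred i.i.d. variables with variance at most $c\|u_i\|^2$. Hence $ER_r^2\le c\bar s$. Splitting into the two martingales gives

$$E\Big(\sum_rR_r\Big)^2\le2\sum_rER_r^2\le cg\bar s=o(T).\tag{10}$$

In calendar time, $D_t$ is a martingale difference sequence. Assumption 1, (7) and Minkowski's inequality give

$$ED_t^4\le K\,E\Big(\sum_i(\tilde Z_{t,J_i}'u_i)^2\Big)^2\le c.$$

The conditional variance $\sigma_t^2$ of $D_t$ is a function of $\tilde Z_t$. It is therefore $m$-dependent, with bounded second moment and mean $a'V_{\mathcal J}a+o(1)$. Since $m/T\to0$, we get $T^{-1}\sum_t\sigma_t^2\to_p\sigma^2$. The fourth moment bound implies the Lindeberg condition. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) and (10) now prove part 3.

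The same bounds show that, restricted to $\Omega$, the averaged error has second moment at most $c/T$ in every unit direction. Summing over the coordinates in $\mathcal J$ proves part 1.

For part 4, let $\Lambda_r=n^{-1/2}\sum_{t\in I_r}D_t$. Then $E\Lambda_r^4\le c$ and $E(\Lambda_r^2\mid\mathcal F_r)=n^{-1}\sum_{t\in I_r}\sigma_t^2$. Using the two martingales again,

$$\frac1g\sum_r\Lambda_r^2=\frac1T\sum_t\sigma_t^2+O_p(g^{-1/2})\to_p\sigma^2.$$

The remainders satisfy $g^{-1}\sum_rR_r^2/n=O_p(\bar s/n)$. Centring at the average instead of at $\beta^*$ changes the statistic by $O_p(1/g)$. ∎

### 6.2. Screening

Fix an equation and write $\beta$, $S$ and $\epsilon_t$ for $\beta_i^*$, $S_i$ and $e_{t,i}$. In this subsection $\tilde Z_t=Z_t^{(gL)}$, with covariance matrix $\Gamma$. Put

$$\theta=1-\frac\eta{2K},\qquad \Delta=\sqrt s\,\tau_0,\qquad \nu=(L^3n_0)^{-1/2}.$$

Condition (b) gives

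$$n_0\ge cL^9(g+p^2s),\qquad p\Delta^2\le cL^{-7},\qquad \nu\asymp\sqrt{g/T}=o(\tau),\qquad\nu\le\tau_0.\tag{11}$$

The *ideal output* of a block is computed from the same input, but with $\tilde Z_t$ and $\tilde Z_t'\beta+\epsilon_t$ in place of $Z_t$ and $y_{t,i}$. Because of the skipped observations, the ideal data of each stretch are independent of everything observed in earlier stretches, including the input.

An output is a product of $L+1$ data-dependent factors. By (8), there is a single event, of probability tending to one, on which every factor has norm at most $(NT)^c$ and is changed by at most $(NT)^c\rho^{gL-p}$ by truncation. This holds for all equations, all blocks and all inputs with $\|v\|\le T$. Since $\ell=o(g)$, actual and ideal outputs then differ by at most

$$(NT)^{cL}\rho^{gL-p}\le(NT)^{-10}.$$

Each coordinate of a median or clipped average changes by no more than this. Such changes are absorbed by every error bound used in the proof of Proposition 1. We therefore work with ideal outputs, conditionally on the input.

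For a set $J$, let $Qx=x-\Gamma_{\cdot J}\Gamma_J^{-1}x_J$, where $\Gamma_{\cdot J}$ consists of the columns in $J$. Let $M=Q\Gamma$. Then

$$\|Q\|\le c,\qquad M\Pi_J=0,\qquad Q(I-\Pi_J)=I-\Pi_J.$$

The rows of $Q$ in $J$ vanish. On $J^c$, the matrix $M$ is a Schur complement of $\Gamma$, so its eigenvalues there lie between the extreme eigenvalues of $\Gamma$. Thus $\|I-\eta M_{J^c}\|\le\theta$ and $\|I-\eta\Gamma_J\|\le\theta$.

**Lemma 3.** *Let $|J|\le Ls$ and $w=\alpha\beta-v$. The ideal output equals $Mw+n_0^{-1/2}(\alpha X_1+X_2)$, where $EX_1=0$ and, for unit $u$,*

$$\|u'X_1\|_{L^4}\le c,\qquad \|u'X_2\|_{L^2}\le c\sqrt{pL}\,(\|w\|+\alpha\Delta).$$

*With probability at least $1-Np\,e^{-\ell L/8}$,*

$$\|\operatorname{Med}(J,\alpha,v)-Mw\|_\infty\le c\,(\alpha+\sqrt{pL}\,\|w\|)/\sqrt{n_0}.\tag{12}$$

*Proof.* Let $\Xi_h$ be the ideal Gram matrix of stretch $h$ minus $\Gamma$, where $h=0$ is the long stretch. For unit vectors $u_1,u_2$, consider the sequence $(u_1'\tilde Z_t)(u_2'\tilde Z_t)$. Its autocovariance at lag $h$ is at most $c\rho^{(h-p)_+}$ in absolute value. This follows from (7), because $Z_{t+h}^{(h)}$ is independent of $\tilde Z_t$. Therefore, for all $u_1,u_2$,

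$$E(u_1'\Xi_hu_2)^2\le c\,(pL/n_0)\|u_1\|^2\|u_2\|^2.\tag{13}$$

Let $z_h=\Pi_Jx_h$. We have $x_0=\Gamma w+\Xi_0w+\alpha n_0^{-1}\sum_t\tilde Z_t\epsilon_t$. Since $|J|pL/n_0\to0$ and $|J|/n_0\le\Delta^2$, it follows that $E\|z_0\|^2\le c(\|w\|^2+\alpha\Delta^2)$. Next,

$$z_h=\Pi_J(I-\eta\Gamma)z_{h-1}-\eta\Pi_J\Xi_hz_{h-1},$$

where $\Xi_h$ is centred and independent of $z_{h-1}$. By (13),

$$E\|z_h\|^2\le(\theta^2+c|J|pL/n_0)\,E\|z_{h-1}\|^2\le\theta\,E\|z_{h-1}\|^2.$$

Because $M\Pi_J=0$, we have $Qx_h=Qx_{h-1}-\eta Q\Xi_hz_{h-1}$. The output equals $Qx_L-Qz_L$. It therefore has the stated form, with

$$X_1=n_0^{-1/2}Q\sum_t\tilde Z_t\epsilon_t,\qquad X_2=\sqrt{n_0}\,Q\Big(\Xi_0w-\eta\sum_{h=1}^L\Xi_hz_{h-1}-z_L\Big).$$

The bound on $X_1$ follows from Burkholder's inequality, (7) and the independence of $\epsilon_t$ and $\tilde Z_t$. The bound on $X_2$ follows from (13), the geometric decay of $E\|z_h\|^2$, and $n_0\theta^L\to0$.

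By Chebyshev's inequality and (11), each coordinate of each output obeys the bound in (12) with probability at least $3/4$. Hoeffding's inequality over the $\ell L$ independent blocks, followed by a union bound over coordinates, proves (12). ∎

Let $\|x\|_{(k)}$ be the Euclidean norm of the $k$ largest entries of $x$ in absolute value. It is the supremum of $a'x$ over unit vectors $a$ with at most $k$ non-zero entries. It is a norm, and $\|x\|_{(k)}\le\min(\|x\|,\sqrt k\|x\|_\infty)$.

We use the following consequence of the inequality of Bousquet (2002). Let $F$ be the supremum of the sample means of $B$ i.i.d. observations over a separable class of centred functions. Suppose the functions are bounded by $b_0$ and have variances at most $\sigma_0^2$. Then, with probability at least $1-e^{-x}$,

$$F\le2EF+\sigma_0\sqrt{2x/B}+2b_0x/B.\tag{14}$$

**Lemma 4.** *Let $|J|\le Ls$, let $b$ be supported on $J$ with $\|b-\beta\|\le c\Delta$, and let $\|\mu-M\beta\|_\infty\le L/\sqrt{n_0}$. Put $\zeta=\bar x-M\beta$. Fix a set $D$ of $d$ indices and an $Np\times d$ matrix $U$ with $\|U\|\le c$, and let $k=\lfloor d/L\rfloor+1$. With probability at least $1-c(NT)^{-2}$,*

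$$\|\zeta\|_\infty\le c\nu,\qquad \|U\zeta_D\|_{(k)}\le c\sqrt k\,\nu.$$

*Proof.* Since $Mb=0$, the vector $\sqrt{n_0}\,\zeta$ is the average of $B=\ell L^3$ independent copies of a vector $\bar X$. Its $j$th entry is that of $X_1+X_2$, clipped to an interval that contains $[-L,L]$ and lies in $[-3L,3L]$. Note that $\sqrt{n_0}\,\nu=L^{-3/2}=\sqrt{\ell/B}$ and $d\le kL$.

Put $Y=\bar X-X_1$. Then $|Y_j|\le|X_{2,j}|+(|X_{1,j}|-L)_+$. Lemma 3 and (11) give $\|X_{2,j}\|_{L^2}\le cL^{-3}$. Together with the fourth moment bound on $X_1$, this yields

$$|E\bar X_j|\le E|Y_j|\le cL^{-3},\qquad EY_j^2\le cL^{-2}.\tag{15}$$

Bernstein's inequality and a union bound give, with the required probability,

$$\sqrt{n_0}\,\|\zeta\|_\infty\le c\,(L^{-3}+\sqrt{\ell/B}+L\ell/B)\le cL^{-3/2}.$$

For the second claim, let $F=\sqrt{n_0}\,\|U(\zeta-E\zeta)_D\|_{(k)}$. Let $W$ be $UX_{1,D}$ with its entries clipped to $[-L,L]$. The rows $u_j$ of $U$ satisfy $\sum_j\|u_j\|^4\le cd$. Hence

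$$E\|U\bar X_D-W\|^2\le cE\|Y_D\|^2+cL^{-2}\sum_j\|u_j\|^4\le cd/L^2.$$

By integrating Bernstein's inequality, the centred average of $B$ copies of $W$ has expected maximum norm at most $cL^{-3/2}$. Therefore

$$EF\le c\sqrt k\,L^{-3/2}+c\sqrt{d/(L^2B)}\le c\sqrt k\,L^{-3/2}.$$

For unit $a$, the variable $a'U(\bar X-E\bar X)_D$ is bounded by $cL\sqrt d$. By Lemma 3 and (15), its variance is at most $c(1+d/L^2)\le ck$. Applying (14) with $x=2\ell$ gives

$$F\le c\sqrt k\,L^{-3/2}+c\sqrt d\,L^{-2}\le c\sqrt k\,L^{-3/2}.$$

Finally, by (15), $\sqrt{n_0}\,\|UE\zeta_D\|\le c\sqrt d\,L^{-3}\le c\sqrt k\,L^{-3/2}$. ∎

**Lemma 5.** *Let $\|I-\eta A\|\le\theta$ and $\kappa=1-\sqrt\theta$. Let $\tau'>0$, and suppose every non-zero entry of $v^o$ has absolute value at least $\tau'/\kappa$. Let $v_0=0$ and*

$$v_h=H_{\tau'}\big(v_{h-1}+\eta[A(v^o-v_{h-1})+f_h+q_h]\big).$$

*Suppose that, in all steps up to $h$, the vector $f$ vanishes on the support of $v^o$, $\eta\|f\|_\infty\le\kappa\tau'$ and $\|q\|\le\bar q$. Then*

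$$\|v_h-v^o\|\le\theta^{h/2}\|v^o\|+c\bar q.$$

*Proof.* The argument of $H_{\tau'}$ is $z=v^o+\eta f_h+w$, where $w=(I-\eta A)(v_{h-1}-v^o)+\eta q_h$.

If $v_j^o=0$, then either $v_{h,j}=0$, or $|z_j|>\tau'$ and $|w_j|\ge(1-\kappa)|z_j|$. If $v_j^o\ne0$, then either $v_{h,j}-v_j^o=w_j$, or $|z_j|\le\tau'\le\kappa|v_j^o|$ and $|w_j|\ge(1-\kappa)|v_j^o|$.

In every case $|v_{h,j}-v_j^o|\le|w_j|/\sqrt\theta$. Thus $\|v_h-v^o\|\le\sqrt\theta\,\|v_{h-1}-v^o\|+c\bar q$, and iterating proves the claim. ∎

*Proof of Proposition 1.* By (11), a block has length at most $3n_0$. There are $O(\ell L^3)$ blocks, so screening uses $O(\ell T/g)=o(T)$ observations. Each observation costs $O(Np)$ operations per equation, since (5) needs only matrix–vector products.

For each equation we invoke (12) $O(L)$ times and Lemma 4 a bounded number of times, each time conditionally on the past. The failure probabilities, summed over all $N$ equations, tend to zero. Assume that no failure occurs.

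*The pilot.* Here $J=\emptyset$ and $M=\Gamma$. Let $v^o$ be $\beta$ with the entries of absolute value below $\tau_0/\kappa$ set to zero. Then $\|\beta-v^o\|\le c\Delta$.

As long as $\|v_{h-1}-\beta\|\le\|\beta\|+1$, the error in (12) is at most $c\tau_0/\sqrt L$ in maximum norm. Let $f_h$ be the part of this error outside the support of $v^o$. Let $q_h$ be the remaining part plus $\Gamma(\beta-v^o)$. Lemma 5 applies with $\tau'=\tau_0$ and $\bar q=c\Delta\to0$, so the bound on $\|v_h-\beta\|$ persists by induction.

Since $\theta^{L/2}=o(1/T)$, we obtain $\|b-\beta\|\le c\Delta$. Each non-zero entry of $b$ exceeds $\tau_0$ in absolute value, so its support has at most $s+c\Delta^2/\tau_0^2\le cs$ elements.

*One round.* Suppose $|J|\le cs$. Put

$$D=S\setminus J,\qquad d=|D|,\qquad k=\lfloor d/L\rfloor+1.$$

By (11) and (12), $\|\mu-M\beta\|_\infty\le c/\sqrt{n_0}$, so Lemma 4 is available. All iterates vanish on $J$.

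Let $U$ be the $Np\times d$ matrix equal to $M_D^{-1}$ in the rows $D$ and zero elsewhere. Define

$$v^*=\Pi_D\beta+U\zeta_D,\qquad \xi=\zeta-MU\zeta_D.$$

Then $\bar x=Mv^*+\xi$ and $\xi_D=0$. Lemma 4, applied to $U$ and to $MU$, gives

$$\|v^*-\Pi_D\beta\|_{(k)}+\|\xi\|_{(k)}\le c\sqrt k\,\nu.\tag{16}$$

In particular, apart from their $k$ largest entries, both vectors in (16) have entries of size at most $c\nu$.

Let $v^o$ be $v^*$ with the entries of absolute value below $\tau/\kappa$ set to zero. If $j\in D$ is such an entry, then

$$|v_j^*-\beta_j|\ge\beta_{\min}-\tau/\kappa\ge\tau/\kappa>|v_j^*|.$$

As $\nu=o(\tau)$, this is one of the $k$ largest entries of $v^*-\Pi_D\beta$. Hence $\|v^*-v^o\|\le c\sqrt k\,\nu$. Since $b$ vanishes on $D$, we also have $\|v^o\|\le\|b-\beta\|+c\sqrt s\,\nu\le c\Delta$.

As long as $\|v_{h-1}\|\le\sqrt L\,\Delta$, (11) and (12) show that the error $\varepsilon_h=\operatorname{Med}(J,0,v_{h-1})+Mv_{h-1}$ satisfies $\|\varepsilon_h\|_\infty\le c\nu/L$. The update direction is

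$$M(v^o-v_{h-1})+M(v^*-v^o)+\xi+\varepsilon_h.$$

Let $q_h$ be the sum of $M(v^*-v^o)$, the $k$ largest entries of $\xi$, and $\Pi_D\varepsilon_h$. Let $f_h$ be what remains of $\xi+\varepsilon_h$. Then $\|q_h\|\le c\sqrt k\,\nu$, the vector $f_h$ vanishes on $D$, and $\|f_h\|_\infty\le c\nu=o(\tau)$.

Apply Lemma 5 on $J^c$ with $\tau'=\tau$. It gives $\|v_h\|\le c\Delta\le\sqrt L\,\Delta$, which closes the induction, and $\|v_L-v^o\|\le c\sqrt k\,\nu$. Combining this with (16),

$$\|v_L-\Pi_D\beta\|_{(k)}\le c\sqrt k\,\nu<\sqrt k\,\tau.$$

At any index in the symmetric difference of $D$ and the support of $v_L$, the vector $v_L-\Pi_D\beta$ has an entry of size at least $\tau$. There are therefore at most $k-1\le d/L$ such indices.

So the round leaves at most $d/L$ relevant regressors outside $J$ and adds at most $2s$ regressors to $J$. Since $L^{\lceil12/\delta\rceil}\ge T>s$, no relevant regressor is missing after the last round, and $|J|\le cs$ throughout. ∎

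### 6.3. Proofs of the theorems

*Proof of Theorem 1.* In case (a), Lemma 1 applies directly to the candidate sets. In case (b), the candidate sets are independent of the innovations $\{e_t\}_{t>-g/2}$ of the relabelled sample. By Proposition 1, with probability tending to one they contain the $S_i$ and have size at most $cs=o(n)$. So in both cases, with probability tending to one,

$$\|\hat\beta_I-\beta^*\|_\infty\le c/\sqrt n=o(\tau).$$

Recall that $\lambda_T\hat w_j=(\tau/|\hat\beta_{I,j}|)^\gamma$, that $\gamma\ge\log(NT)$ and that $\tau=o(\beta_{\min})$. For every fixed $A$ it follows that, with probability tending to one,

$$\min_{j\notin\mathcal A}\lambda_T\hat w_j\ge(NT)^A,\qquad \max_{j\in\mathcal A}\lambda_T\hat w_j\le(NT)^{-A}.\tag{17}$$

Comparing with $\beta=0$ shows that the residual sum of squares at $\hat\beta^r$ is at most $\sum_t\|y_t\|^2$. By (8), the gradient of the sum of squares at $\hat\beta^r$ therefore has norm $O_p(NpT)$, uniformly in $r$. If $\hat\beta_j^r\ne0$, the $j$th entry of this gradient has absolute value $\lambda_T\hat w_j$. By (17), $\hat\beta^r_{\mathcal A^c}=0$ for all $r$ with probability tending to one.

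Now let $b^r$ be the least squares estimator from phase $r$ on the true sets $S_i$. The first order conditions on $\mathcal A$ give

$$\|2n(I_N\otimes\hat C_r)_{\mathcal A}(\hat\beta^r-b^r)_{\mathcal A}\|\le\sqrt{N^2p}\,\max_{j\in\mathcal A}\lambda_T\hat w_j.\tag{18}$$

By (17) and the eigenvalue bound in Lemma 1, $\max_r\|\hat\beta^r-b^r\|$ is negligible. Parts 1, 3 and 4 follow from Lemma 2 with $J_i=S_i$.

By Lemma 1 with $J_i=S_i$, the median of the $\hat\beta^r$ is within $c/\sqrt n=o(\beta_{\min})$ of $\beta^*$ in every coordinate, with probability tending to one. So no active coefficient vanishes in all phases, and part 2 follows. ∎

*Proof of Theorem 2.* By Lemma 1, with probability tending to one,

$$\max_G\|\hat\beta_{I,G}-\beta_G^*\|\le c\sqrt{\max_G|G|/n}=o(\tau).$$

Thus (17) holds for the weights of the inactive and the active groups. For a group with a non-zero estimate, the corresponding part of the gradient has norm equal to the group's penalty weight. The gradient bound in the previous proof therefore forces all inactive groups to vanish in every phase.

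Subgradients of the Euclidean norm have norm at most one, so (18) holds with $\mathcal G$ and the group weights. Apply Lemmas 1 and 2 with $J_i$ the regressors of equation $i$ that belong to $\mathcal G$, noting that $|J_i|\le Np=o(n)$. Lemma 2 gives parts 1, 3 and 4. By Lemma 1, the median fit is within $o(\tau)$ of $\beta^*_G$ on every group. Hence no active group vanishes in all phases, which gives part 2. ∎

*Proof of Theorem 3.* (i) Let $N=s$, $d=s-1$ and $e_t\sim N(0,I_N)$. Write $y_t=(y_{t,1},x_t')'$ and $\epsilon_t=e_{t,1}$. Let the entries of $x_t$ be independent AR(1) processes with coefficient $1/2$, and let

$$y_{t,1}=\tfrac12y_{t-1,1}+d^{-1/2}\mathbf 1'x_{t-1}+\epsilon_t.$$

Then $\|\Phi_h\|\le(1+2h)2^{-h}$, $C\succeq I$, $\beta_{\min}=d^{-1/2}$ and $|\mathcal A|=2s-1$. Theorem 1(a) applies if $g/\log T$ diverges slowly enough.

We consider only the first equation. Let $\hat C$ be the full-sample Gram matrix and $\zeta=T^{-1}\sum_tZ_t\epsilon_t$. For unit $v$, the Gaussian vector $(v'Z_t)_{t\le T}$ has a covariance matrix of bounded norm. Concentration of Gaussian quadratic forms and a covering argument give $\|\hat C-C\|=O_p(\sqrt{s/T})$. Also $\|\zeta\|=O_p(\sqrt{s/T})$.

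Put $\omega=(s\log T/T)^{1/4}\to0$, $u=(1,\omega d^{-1/2}\mathbf 1')'$ and $u_0=(1,0,\dots,0)'$. Since $u'\zeta=O_p(T^{-1/2})=o_p(s/T)$,

$$u'C\hat C^{-1}\zeta=-u_0'(\hat C-C)C^{-1}\zeta+o_p(s/T).\tag{19}$$

Rotate $x_t$ so that its first coordinate is $d^{-1/2}\mathbf 1'x_t$. The other $d-1$ coordinates are independent AR(1) processes with variance $4/3$. They are independent of the first coordinate, of $y_{t,1}$ and of $\epsilon_t$.

Let $\chi_2,\dots,\chi_d\in\mathbb R^T$ be their lagged sample paths, let $z=(y_{t-1,1})_{t\le T}$ and let $\epsilon=(\epsilon_t)_{t\le T}$. In the rotated coordinates $C$ is block diagonal, and

$$u_0'(\hat C-C)C^{-1}\zeta=\frac3{4T^2}\sum_{j=2}^d(z'\chi_j)(\chi_j'\epsilon)+O_p(1/T).$$

Given $(z,\epsilon)$, the summands are i.i.d. Their second moment is at most $c\|z\|^2\|\epsilon\|^2=O_p(T^2)$, and their mean is $\frac43\sum_{t,t'}2^{-|t-t'|}z_t\epsilon_{t'}$. By the ergodic theorem and summability of the weights,

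$$\frac1T\sum_{t,t'}2^{-|t-t'|}z_t\epsilon_{t'}\to_p\sum_{h\ge1}2^{-h}2^{-(h-1)}=\frac23.$$

Thus (19) equals $-(\frac23+o_p(1))\,s/T$.

Return to the original coordinates and put $\pi=\zeta-\hat C(\check\beta_1-\beta_1^*)$. The first order conditions give $\pi_j\ge0$ wherever the estimated coefficient is positive. The assumed rate has three consequences:

- $\|\pi\|=O_p(\sqrt{s/T})$;
- the own-lag estimate is positive with probability tending to one;
- the set $F$ of coefficients of $x_{t-1}$ with non-positive estimates satisfies $|F|\le d\,\|\check\beta_1-\beta_1^*\|^2=O_p(s^2/T)$.

Let $\hat u=\hat C^{-1}Cu$, so that $\|\hat u-u\|=O_p(\sqrt{s/T})$. The law of $\hat u$ is invariant under rotations of the $x$-coordinates that fix $\mathbf 1$. The part of its $x$-component orthogonal to $\mathbf 1$ therefore has a uniformly distributed direction. It follows that the $x$-entries of $\hat u-u$ are uniformly $O_p(\sqrt{\log T/T})=o_p(\omega/\sqrt d)$.

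So, with probability tending to one, $\hat u$ has non-negative entries and its $x$-entries are at most $2\omega/\sqrt d$. Consequently

$$\hat u'\pi\ge-2\omega\sqrt{|F|/d}\,\|\pi\|=o_p(s/T).$$

We conclude that

$$u'C(\check\beta_1-\beta_1^*)=u'C\hat C^{-1}\zeta-\hat u'\pi\le-(\tfrac23+o_p(1))\,s/T.$$

Take $a=Cu/\|Cu\|$ in the first equation and zero elsewhere, and use $s/\sqrt T\to\infty$.

(ii) Let $b^2=\log(N-1)/(4T)\le1$ and $e_t\sim N(0,I_N)$. For $j=2,\dots,N$, let $P_j$ be the model in which $y_{t,1}=by_{t-1,j}+e_{t,1}$ and all other parameters vanish. These models satisfy the stated assumptions.

Including the initial observation, the Kullback–Leibler divergence of $P_j$ from white noise is at most $(T+1)b^2/2\le\frac14\log(N-1)$. By Fano's inequality, any estimator of $j$ has average error probability at least

$$1-\frac14-\frac{\log2}{\log(N-1)}\ge\frac12.\qquad∎$$
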